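# Federated Extrapolation as Fast as the Best Reweighting of the Clients

Claude

*Autonomous unpublished manuscript*

## Abstract

When all clients share a minimizer, FedExProx converges at a rate set by the condition number of the uniformly averaged Moreau envelopes. In this regime, uniform weights and a common proximal parameter are arbitrary choices, since changing them does not change the solution. Let $\kappa_\star$ be the best condition number over all weights and all proximal parameters from a given menu, with both allowed to differ between clients. We give a method that needs $\widetilde{\mathcal O}(\sqrt{\kappa_\star}\log(1/\varepsilon))$ communication rounds for general convex losses. The method is not told the weights, the best proximal parameters, or any smoothness or growth constant, and the server sees only sums of client messages. Without a growth condition, a single run attains the accelerated rate, up to logarithms, for every reweighted objective simultaneously. In contrast, methods that average the $n$ proximal updates uniformly can be slower by a factor of order $\sqrt n$, whatever extrapolation and momentum they use.

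## 1 Introduction

In federated learning, $n$ clients and a server cooperate to solve
$$\min_{x\in\mathbb R^d}\Big\{f(x):=\frac1n\sum_{i=1}^n f_i(x)\Big\},\tag{1}$$
where only client $i$ can evaluate $f_i$. Overparameterized models often fit the data of all clients at once. The weights $1/n$ then have no effect on the solution, but they can have a large effect on the speed of a method. For example, many clients with redundant data can drown out a few with essential data.

We ask whether a federated method can be as fast as an accelerated method that was told the best weights in advance.

### 1.1 Related Work

Unless stated otherwise, we work under the following assumption.

**Assumption 1.1.** Each $f_i$ is convex and differentiable, and $\mathcal X_*:=\bigcap_i\arg\min f_i$ is nonempty. Client $i$ knows $f_i^*:=\min f_i$.

The value $f_i^*$ is a local quantity and is often zero. Polyak stepsizes require it as well. We write $\operatorname{dist}(x)$ for the distance from $x$ to $\mathcal X_*$.

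**FedExProx.** Let $M^\gamma_{f_i}(x):=\min_z\{f_i(z)+\|z-x\|^2/(2\gamma)\}$, with $M^0_{f_i}:=f_i$, and let $M^\gamma:=\frac1n\sum_iM^\gamma_{f_i}$. Building on extrapolated projections (Pierra, 1984) and FedExP (Jhunjhunwala et al., 2023), Li et al. (2024) introduced the iteration
$$x_{k+1}=x_k+\alpha_k\Big(\frac1n\sum_{i=1}^n\operatorname{prox}_{\gamma f_i}(x_k)-x_k\Big)=x_k-\alpha_k\gamma\nabla M^\gamma(x_k).\tag{2}$$
Anyszka et al. (2024), our starting point, proved that it needs
$$\mathcal O\Big(\frac{L_\gamma}{\mu^+_\gamma}\log\frac1\varepsilon\Big)\tag{3}$$
rounds, where $L_\gamma$ and $\mu_\gamma^+$ are the smoothness and Polyak–Łojasiewicz (PŁ) constants of $M^\gamma$. For quadratics, they showed that a Polyak-type rule matches the best constant $\alpha$, and they located the best $\gamma$ within an interval.

**Worst-case limits.** Patel et al. (2024) showed that a shared minimizer alone does not let zero-respecting methods beat accelerated minibatch SGD. Novoselov et al. (2026) determined minimax rates under interpolation for stochastic oracles, up to logarithms. We instead compare against the best reformulation of each instance.

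**Learning weights.** Aggregation weights can be tuned online, for example by hypergradients (Nakai-Kasai and Wadayama, 2026). The closest guarantee we know concerns quadratics. Jambulapati et al. (2023) find a nearly optimal nonnegative combination of given positive semidefinite matrices in $\widetilde{\mathcal O}(\kappa^{3/2})$ passes, where $\kappa$ is the optimal condition number. That approach relies on constant Hessians. For general losses, finitely many queries cannot certify that a weighted sum is smooth. Kelner et al. (2023) choose new weights at every step in semi-random sparse recovery, an idea that we also use.

**Polyak minorant methods.** Devanathan and Boyd (2024) project onto linearized constraints, and Deng et al. (2024) accelerate this scheme. These methods use every individual gradient and solve a quadratic program at each step. Secure aggregation (Bonawitz et al., 2017) reveals only sums.

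**Spectral filtering.** Our inner routine adapts the matrix-power filters of robust statistics (Diakonikolas et al., 2022; see also Dong et al., 2019). These are related to width-independent solvers for packing semidefinite programs (Allen-Zhu et al., 2016).

## 2 Contributions

**1.** We define the reweighted condition number $\kappa_\star$, which is at most the ratio in (3). We show that uniformly averaged methods can need $\Omega(\sqrt{n\kappa_\star}\log(1/\varepsilon))$ rounds (Theorem 3.3).

**2.** Our main result is a method that uses only sums of client messages and is accelerated for all reweightings of general convex losses at once (Theorem 4.3). It also covers approximate interpolation. To our knowledge, no such guarantee was known beyond quadratics.

**3.** The guarantee survives arbitrary dropouts, for all weights supported on the clients who stay (Theorem 5.1).

**4.** With restarts, the method needs $\widetilde{\mathcal O}(\sqrt{\kappa_\star}\log(1/\varepsilon))$ rounds and no knowledge of $\kappa_\star$ (Theorem 6.1).

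## 3 One Extrapolation Parameter Is Not Enough

A *dictionary* is a list of convex differentiable functions $h_1,\dots,h_m:\mathbb R^d\to[0,\infty)$ whose common zero set is $\mathcal X_*$. Each entry is owned by one client. The main example is
$$\{M^\gamma_{f_i}-f_i^*:\ i\in[n],\ \gamma\in\Gamma\}\tag{4}$$
for a finite menu $\Gamma\subset[0,\infty)$. One proximal step gives the value and gradient of such an entry. A client whose samples are all interpolated may also list the loss of each sample separately.

For $w\in\mathbb R^m_+$, let $h_w:=\sum_jw_jh_j$. Let $\mathcal W$ be the set of $w$ for which $h_w$ is $1$-smooth.

**Definition 3.1.** The *reweighted condition number* $\kappa_\star$ is the least $\kappa\ge1$ such that
$$\sup_{w\in\mathcal W}h_w(x)\ge\frac{\operatorname{dist}(x)^2}{2\kappa}\qquad\text{for all }x\in\mathbb R^d.$$

If some $h_w$ is $L_w$-smooth and satisfies $h_w\ge\frac{\mu_w}2\operatorname{dist}^2$, then $\kappa_\star\le L_w/\mu_w$. The PŁ condition with constant $\mu$ implies this growth bound with the same $\mu$ (Karimi et al., 2016). Hence, for the dictionary (4),
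$$\kappa_\star\le\inf_w\frac{L_w}{\mu_w}\le\min_{\gamma\in\Gamma}\frac{L_\gamma}{\mu^+_\gamma}.\tag{5}$$
Adding clients without changing $\mathcal X_*$ never increases $\kappa_\star$.

Both inequalities in (5) can be loose by a factor of order $n$. The first can be loose because the weights in Definition 3.1 may depend on $x$.

**Example 3.2.** Let $d=1$ and $n\ge2$. Put $I_1=[0,4)$, $I_n=[2^n,\infty)$, and $I_i=[2^i,2^{i+1})$ otherwise. Let $h_i(0)=h_i'(0)=0$, and let $h_i''(x)$ be the indicator of $|x|\in[0,1]\cup I_i$. Each $h_i$ is $1$-smooth and $\max_ih_i(x)\ge x^2/32$, so $\kappa_\star\le16$. On the other hand, $L_w=\sum_iw_i$ and $\sum_{l=1}^n4^{-l}h_i(2^l)\le3$ for every $i$. Thus every fixed $w\ne0$ has $L_w/\mu_w\ge n/6$.

The second gap cannot be closed by extrapolation or momentum. Call a method *uniformly averaged* if
$$x_{k+1}\in x_0+\operatorname{span}\{\nabla M^{\gamma_l}(x_l):l\le k\}$$
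for some $\gamma_l\ge0$. This includes (2) with any adaptive rule for $\alpha_k$, as well as its momentum variants.

**Theorem 3.3.** *Let $n\ge2$, $\kappa\ge4$, $K\ge1$ and $Q:=\lfloor n/2\rfloor\kappa/2$. There is a quadratic problem satisfying Assumption 1.1, with $\kappa_\star\le\kappa$ for every nonempty menu, and a point $x_0\notin\mathcal X_*$ such that every uniformly averaged method satisfies*
$$\operatorname{dist}(x_K)\ge\Big(\frac{\sqrt Q-1}{\sqrt Q+1}\Big)^K\operatorname{dist}(x_0).$$

## 4 Competing with All Weights at Once

### 4.1 When the server sees every update

Starting from $y_0=z_0=x_0$, with $\beta_k=2/(k+2)$, consider
$$\begin{aligned}x_k&=(1-\beta_k)y_k+\beta_kz_k,\\ z_{k+1}&=\arg\min_z\big\{\|z-z_k\|:\ h_j(x_k)+\langle\nabla h_j(x_k),z-x_k\rangle\le0\ \text{ for all }j\big\},\\ y_{k+1}&=(1-\beta_k)y_k+\beta_kz_{k+1}.\end{aligned}\tag{6}$$
This is the method of Deng et al. (2024) without its monotonicity test. Removing the test makes it invariant under rescaling of the entries, so the standard analysis applies to every $w$.

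**Proposition 4.1.** *The iterates (6) satisfy $h_w(y_K)\le\dfrac{2\operatorname{dist}(x_0)^2}{K(K+1)}$ for all $w\in\mathcal W$.*

However, the server must collect all $m$ gradients and solve a quadratic program with $m$ constraints. Our main result removes both requirements.

### 4.2 When the server sees only sums

From now on, a *round* consists of a broadcast by the server, after which it learns only the sum of the clients' replies. We also weaken interpolation.

**Assumption 4.2.** The functions $h_j$ are convex, differentiable and nonnegative. The owner of entry $j$ knows a number $\sigma_j\ge0$, and some point $x_*$ satisfies $h_j(x_*)\le\sigma_j$ for all $j$.

Every dictionary satisfies this with $\sigma=0$. Define $r_j(x):=h_j(x)/\|\nabla h_j(x)\|$ if $h_j(x)>2\sigma_j$, and $r_j(x):=0$ otherwise.

Each entry keeps a private *tolerance* $s_j$, and its weight grows exponentially in the ratio of its loss to its tolerance. Tolerances shrink at every iteration and are raised in response to curvature.

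---

**Algorithm 1 (FedExProx-RW).** Parameters: $\beta\in(0,\frac12]$, $\theta>0$, $K$. Set $y_0=z_0=x_0$ and $s_j=h_j(x_0)+\sigma_j$. For $k=0,\dots,K-1$:

1. Set $x_k=(1-\beta)y_k+\beta z_k$. Abbreviate $h_j=h_j(x_k)$, $g_j=\nabla h_j(x_k)$ and $r_j=r_j(x_k)$.
2. Set $s_j^-=(1-\beta)s_j+\beta\sigma_j$. Call $j$ *active* if $h_j>2s_j^-$ and $r_j>\theta$.
3. For inactive $j$, set $\bar s_j=\max\{s_j^-,h_j/2\}$ and $\omega_j=0$.
4. Run Algorithm 2 on the active entries, if there are any, with $t_0=\theta^2$, $a_j=g_j/\|g_j\|$ and
$$\ell_j(\pi)=\min\Big\{1,\ \frac{\theta^2}{r_j^2}\,u_j(\pi)^2e^{u_j(\pi)}\Big\},\qquad u_j(\pi)=\frac{h_j}{s_j^-+\pi h_j/r_j^2}\in(0,\infty].$$
With its output $\bar\pi$, set $\bar s_j=s_j^-+\bar\pi_jh_j/r_j^2$ and $\omega_j=\theta^2e^{h_j/\bar s_j}/\bar s_j$.
5. Set $G_k=\sum_j\omega_jg_j$, $\ y_{k+1}=x_k-G_k$ and $z_{k+1}=z_k-G_k/\beta$.
6. Set $s_j\leftarrow\bar s_j+h_j(y_{k+1})-h_j-\min\{-\langle g_j,G_k\rangle,\ \bar s_j\}$.

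---

**Algorithm 2 (Pricing).** Input: unit vectors $a_j$, *load* functions $\ell_j$, and $t_0>0$. Set $q=\lceil\log_2m\rceil$, $t=t_0$ and $\pi=\pi^\circ=\ell^\circ=0$. Repeat:

1. With $H=\sum_j\ell_j(\pi_j)a_ja_j^\top$ and fresh independent $\xi_j\sim\mathcal N(0,I_N)$, compute $Z=H^q\sum_j\sqrt{\ell_j(\pi_j)}\,a_j\xi_j^\top$.
2. Set $c_j=\|Z^\top a_j\|^2/\|Z\|_F^2$ and $\lambda=\sum_j\ell_j(\pi_j)c_j$. If $\lambda\le1/100$, leave the loop.
3. Set $\pi_j\leftarrow\pi_j+tc_j$ for all $j$.
4. If now $\sum_j\ell_j(\pi_j)c_j>\lambda/20$, set $\pi^\circ\leftarrow\pi$, $\ \ell_j^\circ\leftarrow\ell_j(\pi_j)/(100\lambda)$ and $t\leftarrow2t$.

Output any $\bar\pi_j\in[\pi_j^\circ,\pi_j]$ with $\bar\ell_j\le\ell_j(\bar\pi_j)\le2\bar\ell_j$, where $\bar\ell_j:=\max\{\ell_j(\pi_j),\ell_j^\circ\}$.

---

The $l$-th matrix $Z$ drawn in the whole computation has $N=\lceil32\log(8ml^2/\delta)\rceil$ columns, where $\delta\in(0,1)$ is the failure probability. The matrix $H$ is never formed. Multiplying by it is a sum over clients, so one pass of the loop takes $\mathcal O(q+1)$ rounds and no new gradients or proximal steps. The output step is a local scalar search.

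For $h_i=M^{\gamma_i}_{f_i}-f_i^*$ with $\gamma_i>0$, step 5 of Algorithm 1 reads
$$y_{k+1}=x_k+\sum_i\frac{\omega_i}{\gamma_i}\big(\operatorname{prox}_{\gamma_if_i}(x_k)-x_k\big).$$
This is (2) with one extrapolation parameter per client.

**Theorem 4.3.** *Let Assumption 4.2 hold and let $R\ge\|x_0-x_*\|$. Run Algorithm 1 with*
$$K=\Big\lceil\frac2\beta\log\frac1\beta\Big\rceil,\qquad 0<\theta^2\le\frac{\beta^2R^2}{56m(K+1)},$$
*and put $p:=\log(R^2/\theta^2)$. With probability at least $1-\delta$, the following both hold.*

1. *For every $w\in\mathbb R^m_+$ and $L_w>0$ such that $h_w$ is $L_w$-smooth,*
$$h_w(y_K)\le Cp^5\beta^2L_wR^2+2p\sum_jw_j\sigma_j,\tag{7}$$
*where $C$ is an absolute constant.*
2. *Each iteration evaluates each entry at two points and uses $\mathcal O(p^3)$ rounds, with messages of $\mathcal O(d(p+\log\frac1\delta))$ numbers.*

**Remark 4.4.** Under interpolation, (7) says that $h_w(y_K)=\widetilde{\mathcal O}(L_wR^2/K^2)$ for all $w$. If $0\in\Gamma$, this includes $f-\min f$. Up to logarithms, the guarantee is therefore never worse than that of accelerated gradient descent on (1). Underestimating $R$ when choosing $\theta$ affects only $p$.

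## 5 Partial Participation

Suppose that an arbitrary set of clients misses each iteration. The set may depend on the past. A client returning at iteration $k$ resets its tolerances to $s_j=h_j(y_k)+\sigma_j$.

**Theorem 5.1.** *In this setting, Theorem 4.3 holds for all $w$ supported on the entries of clients who are never absent.*

The method does not need to know which clients are reliable.

## 6 Adaptivity and Linear Rates

We return to a dictionary, with $\sigma=0$. Let $\rho(x)^2:=\sum_jr_j(x)^2$, which is computable in one round. If $\rho(x)=0$, then $x\in\mathcal X_*$ and we stop.

A *stage* with guess $\hat\kappa$ runs Algorithm 1 from its starting point $x$ and returns $y_K$, using
$$\beta=\frac{c}{\sqrt{\hat\kappa}\,\log^{5/2}(3m\hat\kappa)},\qquad K=\Big\lceil\frac2\beta\log\frac1\beta\Big\rceil,\qquad\theta^2=\frac{\beta^2\rho(x)^2}{56m^2(K+1)}.$$
Here $c$ is a small absolute constant. The restarted method begins with $\hat\kappa=1$ and repeats two steps:

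1. Run $\lceil\log_4(8m^2\hat\kappa^2)\rceil$ consecutive stages from the current point $x$, ending at $x'$.
2. If $\rho(x')^2\le\rho(x)^2/(2m\hat\kappa)$, accept $x'$ as the current point. Otherwise keep $x$ and multiply $\hat\kappa$ by $4$.

**Theorem 6.1.** *Let $\kappa_\star<\infty$ and $\iota:=\log(3m\kappa_\star)$. With probability at least $1-\delta$, for every $\varepsilon\in(0,1)$, the current point satisfies $\operatorname{dist}(x)\le\varepsilon\operatorname{dist}(x_0)$ after*
$$\mathcal O\Big(\sqrt{\kappa_\star}\;\iota^{7/2}\log\frac{3m\kappa_\star}\varepsilon\Big)$$
*iterations of Algorithm 1, each of which uses $\mathcal O(\iota^3)$ rounds.*

With first-order access to the entries, the square root cannot be improved. The case $m=1$ already contains smooth strongly convex minimization (Nemirovski and Yudin, 1983).

**Remark 6.2 (time complexity).** In the cost model of Anyszka et al. (2024), a round costs $\eta$ and a proximal step costs $\tau(1+\gamma L_{\max})$, where every $f_i$ is $L_{\max}$-smooth. Take
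$$\Gamma=\{0\}\cup\{2^l/L_{\max}:\ l=0,1,\dots,\ 2^l\le\eta/\tau\}.$$
Evaluating the whole menu costs at most $\tau+4\eta$, so the total time is $\widetilde{\mathcal O}((\eta+\tau)\sqrt{\kappa_\star})$.

For quadratics, their nearly optimal $\gamma$ is at most $\eta/(\tau L_{\max})$. Rounding it down to $\Gamma$ changes $L_\gamma/\mu_\gamma^+$ by at most a factor of $2$, because the Hessian of $M^\gamma_{f_i}$ is $A_i(I+\gamma A_i)^{-1}$ with $A_i=\nabla^2f_i$. Thus a tuned time $\widetilde{\mathcal O}((\eta+\tau)\kappa)$ becomes at most $\widetilde{\mathcal O}((\eta+\tau)\sqrt\kappa)$, with no search over $\gamma$.

### 6.1 Why can the weights change under momentum?

An accelerated method carries information between iterations, so changing its objective normally invalidates the analysis. We separate the proof into two accounts.

The first is a potential that does not involve the comparison weights $w$. Up to a negligible error, it decreases by $\frac14\|G_k\|^2+\sum_j\omega_j(\bar s_j-s_j^-)$ at each iteration. In particular, raising a tolerance releases potential.

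The second is the weighted tolerance $\sum_jw_js_j$, which the method cannot observe. Smoothness of $h_w$ bounds its increments by a polylogarithmic multiple of the released potential. This holds for all $w$ together, so no weight vector ever has to be identified.

The argument would fail if a tolerance were raised so far that $\omega_j$ became negligible, since almost no potential would be released. The output step of Algorithm 2 undoes just enough of the filtering to prevent this.

## 7 Conclusion

Under interpolation, the client weights and proximal parameters can be left unspecified at a polylogarithmic cost, even for non-quadratic losses and a server that sees only sums. The result is theoretical. Its logarithmic factors are large, it assumes exact evaluation of the entries, and it requires the local minima or bounds on the slack $\sigma_j$. Whether the logarithm-free rate of Proposition 4.1 is attainable from sums alone remains open.

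# Appendix

## A Background

Let $D_j(y,x):=h_j(y)-h_j(x)-\langle\nabla h_j(x),y-x\rangle\ge0$. For $w\in\mathcal W$,
$$\sum_jw_jD_j(y,x)\le\tfrac12\|y-x\|^2.\tag{8}$$
In this section Assumption 4.2 holds, and $h_j$, $g_j=\nabla h_j$ and $r_j$ are evaluated at a fixed point $x$.

**Lemma A.1.** *Let $w\in\mathcal W$.*

1. *$r_j\le2\|x-x_*\|$, and $r_j\le\|x-x_*\|$ if $\sigma_j=0$.*
2. *If $h_j>2\sigma_j$, then $w_jh_j\le2r_j^2$.*
3. *$h_w(x)\le2\langle w,\sigma\rangle+\|x-x_*\|^2$.*

*Proof.* Convexity gives $h_j-\sigma_j\le\|g_j\|\|x-x_*\|$. This shows that $r_j$ is well defined and proves the first claim.

By (8), $0\le w_jh_j(x-w_jg_j)\le w_jh_j-\frac12w_j^2\|g_j\|^2$. Hence $w_j\|g_j\|^2\le2h_j$, which gives the second claim.

The same argument applied to $h_w$ gives $\|\nabla h_w(x_*)\|^2\le2h_w(x_*)$. Therefore
$$h_w(x)\le h_w(x_*)+\tfrac12\|\nabla h_w(x_*)\|^2+\|x-x_*\|^2\le2\langle w,\sigma\rangle+\|x-x_*\|^2.\qquad\square$$

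The next lemma lets gradients at a single point stand in for Hessians.

**Lemma A.2.** *Let $w\in\mathcal W$ and $0<\theta\le R$. If $\theta<r_j\le3R$ for all $j$ in a set $\mathcal A$, then*
$$\sum_{j\in\mathcal A}\frac{w_j}{h_j}g_jg_j^\top\preceq\Lambda I,\qquad\Lambda:=8\Big\lceil\log_2\frac{3\sqrt mR}\theta\Big\rceil+2.$$

*Proof.* Fix a unit vector $v$ and discard the indices with $\langle g_j,v\rangle=0$. Put $\chi_j:=h_j/|\langle g_j,v\rangle|\ge r_j>\theta$. Index $j$ contributes
$$\frac{w_j|\langle g_j,v\rangle|}{\chi_j}=\frac{w_jh_j}{\chi_j^2}$$
to the quadratic form at $v$. By Lemma A.1, the indices with $\chi_j>3\sqrt mR$ contribute at most $2$ in total.

Now consider the indices with $\chi_j\in(\chi/2,\chi]$. Nonnegativity of the function $h_j$ gives
$$D_j(x+2\chi v,x)+D_j(x-2\chi v,x)\ge2\chi|\langle g_j,v\rangle|-h_j\ge\chi|\langle g_j,v\rangle|.$$
By (8), the sum of $w_j|\langle g_j,v\rangle|$ over these indices is at most $4\chi$. They therefore contribute at most $8$. Covering $(\theta,3\sqrt mR]$ by dyadic intervals finishes the proof. $\square$

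## B Proof of Theorem 3.3

Let $\mathcal I=[2/\kappa,\lfloor n/2\rfloor]$. For $\lambda\in\mathcal I$, choose $\varphi$ with $\sin^2\varphi=\lambda/(2\lceil\lambda\rceil)\in[1/\kappa,1/2]$.

On $\mathbb R^2$, give each client $i\le2\lceil\lambda\rceil$ the orthogonal projection onto the span of $(\sin\varphi,(-1)^i\cos\varphi)$. Give the other clients the zero matrix. These matrices sum to $2\lceil\lambda\rceil\operatorname{diag}(\sin^2\varphi,\cos^2\varphi)$, whose first eigenvalue is $\lambda$. The sum over clients $1$ and $2$ alone has spectrum in $[2/\kappa,2]$.

Let $\lambda_0,\dots,\lambda_K$ be the extremal points of the degree-$K$ Chebyshev polynomial $T$ of $\mathcal I$, normalized by $\max_{\mathcal I}|T|=1$. Let $A_i$ be the direct sum of client $i$'s blocks for these values, and let $f_i(x)=\frac12x^\top A_ix$. Then $\mathcal X_*=\{0\}$.

Each $A_i$ is a projection, so $M^\gamma_{f_i}=f_i/(1+\gamma)$. Clients $1$ and $2$ therefore give $\kappa_\star\le\kappa$. Moreover, every uniformly averaged method has $x_K=P(\sum_iA_i)x_0$ for a polynomial $P$ with $\deg P\le K$ and $P(0)=1$.

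The rest is the classical Chebyshev argument. Let $P_l$ be the Lagrange basis at the points $\lambda_l$. The signs of $P_l(0)$ alternate, so
$$S:=\sum_l|P_l(0)|=|T(0)|\le\Big(\frac{\sqrt Q+1}{\sqrt Q-1}\Big)^K.$$
Let block $l$ of $x_0$ be $(\sqrt{|P_l(0)|/S},\,0)$, so that $\|x_0\|=1$. By Cauchy–Schwarz,
$$1=\sum_lP_l(0)P(\lambda_l)\le S\|x_K\|.\qquad\square$$

## C Proof of Proposition 4.1

The polyhedron in (6) contains $\mathcal X_*$. Hence $\|z_{k+1}-z_k\|^2\le\|z_k-x_*\|^2-\|z_{k+1}-x_*\|^2$ for every $x_*\in\mathcal X_*$.

The linearization of $h_w$ at $x_k$ is at most $h_w(y_k)$ at $y_k$, and at most $0$ at $z_{k+1}$. Since $y_{k+1}-x_k=\beta_k(z_{k+1}-z_k)$, (8) gives
$$h_w(y_{k+1})\le(1-\beta_k)h_w(y_k)+\tfrac12\beta_k^2\|z_{k+1}-z_k\|^2.$$
Multiply by $(k+1)(k+2)$ and sum over $k<K$. $\square$

## D Analysis of the Pricing Routine

Call a matrix $Z$ in Algorithm 2 *good* if, for all $j$,
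$$\tfrac13\,a_j^\top Pa_j\le c_j\le3\,a_j^\top Pa_j,\qquad P:=\frac{H^{2q+1}}{\operatorname{tr}H^{2q+1}}.\tag{9}$$

**Lemma D.1.** *With probability at least $1-\delta$, all matrices $Z$ are good.*

*Proof.* Conditionally on the past, $\|Z^\top v\|^2$ equals $v^\top H^{2q+1}v$ times a $\chi^2_N$ variable. We use the standard bound $\mathbb P(|\chi_N^2/N-1|>\frac12)\le2e^{-N/32}$.

Apply it to the vectors $a_j$ and to an orthonormal basis of their span, which makes at most $2m$ vectors. This controls the numerator and denominator of every $c_j$. The $l$-th matrix thus fails with probability at most $\delta/(2l^2)$. Sum over $l$. $\square$

All remaining arguments are deterministic and take place on this event.

**Lemma D.2.** *Suppose there are at most $m$ loads $\ell_j:[0,\infty)\to(0,1]$, each continuous and nonincreasing. Suppose also that $\pi\ell_j(\pi)\le B$ for all $\pi$ and $j$, where $B\ge t_0$. Then Algorithm 2 stops after*
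$$J=\mathcal O\big(\log^2(2m)+\log(B/t_0)\big)$$
*passes, and its output has the following properties.*

1. *$\sum_j\ell_j(\bar\pi_j)a_ja_j^\top\preceq\frac14I$.*
2. *There is $Y\succeq0$ with $\bar\pi_j\le a_j^\top Ya_j$ for all $j$ and*
$$\operatorname{tr}Y\le J\Big(t_0+4000\sum_j\ell_j(\bar\pi_j)\bar\pi_j\Big).$$

*Proof.* In each pass, $\lambda=\operatorname{tr}(HZZ^\top)/\|Z\|_F^2\le\|H\|$. Since $H$ has rank at most $m$, (9) and Hölder's inequality give
$$3\lambda\ge\frac{\operatorname{tr}H^{2q+2}}{\operatorname{tr}H^{2q+1}}\ge m^{-1/(2q+2)}\|H\|\ge\tfrac12\|H\|.$$
Thus
$$\lambda\le\|H\|\le6\lambda.\tag{10}$$

**Number of passes.** Consider a pass that does not leave the loop. Let $H'\preceq H$ be the matrix after step 3. If $H'v=\nu v$ and $\|v\|=1$, Jensen's inequality gives
$$\nu^{2q+1}\le(v^\top Hv)^{2q+1}\le v^\top H^{2q+1}v.$$
Consequently,
$$\operatorname{tr}(H')^{2q+2}\le\operatorname{tr}(H'H^{2q+1})\le\operatorname{tr}H^{2q+2}.$$

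If $t$ is not doubled, (9) gives
$$\operatorname{tr}(H'P)\le\tfrac3{20}\lambda\le\tfrac9{20}\operatorname{tr}(HP),$$
so $\operatorname{tr}H^{2q+2}$ at least halves. This trace starts at no more than $m^{2q+2}$. By (10), it exceeds $100^{-(2q+2)}$ at the start of every pass that does not leave the loop. There are therefore $\mathcal O(\log^2(2m))$ passes without doubling.

If $t$ is doubled, then just before the doubling we have $\pi_j\ge tc_j$, and so
$$\frac t{2000}<t\sum_j\ell_j(\pi_j)c_j\le\sum_j\ell_j(\pi_j)\pi_j\le mB.$$
This happens at most $1+\log_2(2000mB/t_0)$ times.

**Property 1.** At termination, $\ell_j(\pi_j)\le\bar\ell_j\le\ell_j(\pi_j^\circ)$, so $\bar\pi_j$ exists by continuity. By (10) in the last pass, $\sum_j\ell_j(\pi_j)a_ja_j^\top\preceq0.06I$. By (10) in the last doubling pass, $\sum_j\ell_j^\circ a_ja_j^\top\preceq0.06I$; this sum is zero if no doubling occurred. The matrix in property 1 is at most twice the sum of these two matrices.

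**Property 2.** Let $Y$ be the sum of $tZZ^\top/\|Z\|_F^2$ over all executions of step 3. Then $\bar\pi_j\le\pi_j=a_j^\top Ya_j$. Also $\operatorname{tr}Y\le Jt_{\rm end}$, where $t_{\rm end}$ is the final value of $t$.

If no doubling occurred, then $t_{\rm end}=t_0$. Otherwise, with $c_j$ taken from the last doubling pass,
$$\sum_j\ell_j(\bar\pi_j)\bar\pi_j\ge\sum_j\ell_j^\circ\pi_j^\circ\ge\frac{t_{\rm end}}2\sum_j\ell_j^\circ c_j\ge\frac{t_{\rm end}}{4000}.\qquad\square$$

## E Proofs of Theorems 4.3 and 5.1

Write $s^k$ for the tolerances at the start of iteration $k$. Within that iteration, put
$$b_j:=\bar s_j-s_j^-\ge0,\qquad v_j:=-\langle g_j,G_k\rangle,\qquad u_j:=h_j/\bar s_j.$$
Step 6 says that $s_j^{k+1}=\bar s_j+b_j'$, where
$$b_j':=D_j(y_{k+1},x_k)+(v_j-\bar s_j)_+\ge0.\tag{11}$$
By induction, $s_j^k\ge\sigma_j$ and $s_j^-\ge\sigma_j$. Moreover, $\bar s_j=0$ only if $h_j(x_k)=0$, and $s_j^k=0$ only if $h_j(y_k)=0$. We read $0/0$ as $0$.

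The loads in step 4 satisfy
$$\pi\ell_j(\pi)\le\max\{r_j^2,e\theta^2\}.\tag{12}$$
This is clear for $\pi\le r_j^2$. For larger $\pi$, it follows from $u_j(\pi)\le r_j^2/\pi<1$.

Hence Lemma D.2 applies. Its first property implies $\ell_j(\bar\pi_j)\le1/4$, so the cap at $1$ is not attained. Substituting the definitions gives
$$\sum_{j\text{ active}}\frac{\omega_j}{\bar s_j}g_jg_j^\top\preceq\frac14I,\qquad\ell_j(\bar\pi_j)\bar\pi_j=u_j\,\omega_jb_j\quad\text{for active }j.\tag{13}$$

### E.1 The potential

Define
$$E_k:=\theta^2\sum_j\exp\Big(\frac{h_j(y_k)}{s_j^k}\Big)+\frac{\beta^2}2\|z_k-x_*\|^2,\qquad\Delta_k:=\frac14\|G_k\|^2+\sum_j\omega_jb_j.$$
This is the usual potential of an accelerated method (Nesterov, 2018), with an exponential penalty in place of the objective.

**Lemma E.1.** $E_{k+1}+\Delta_k\le E_k+28m\theta^2$.

*Proof.* Let $u_j^{\rm old}=h_j(y_k)/s_j^k$ and $u_j^{\rm new}=h_j(y_{k+1})/s_j^{k+1}$. We prove two inequalities for each entry.

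**Momentum step.** We claim that
$$\beta\omega_j\langle g_j,z_k-x_*\rangle\ge\theta^2\big(e^{u_j}-e^{u_j^{\rm old}}\big)+\omega_jb_j-e^2\theta^2.\tag{14}$$
For inactive $j$, this holds because $\omega_j=0$ and $u_j\le2$.

For active $j$, write $u=u_j$, $\hat u=\max\{1,u_j^{\rm old}\}$ and $\nu=s_j^-/\bar s_j\in[0,1]$. Since $\beta(z_k-x_*)=x_k-((1-\beta)y_k+\beta x_*)$, convexity gives
$$\beta\langle g_j,z_k-x_*\rangle\ge h_j-(1-\beta)h_j(y_k)-\beta\sigma_j\ge h_j-\hat us_j^-.$$
The left side of (14) is therefore at least $\theta^2e^u(u-\nu\hat u)$. Next,
$$\begin{aligned}e^u(u-\nu\hat u)&=\nu e^u(u-\hat u)+(1-\nu)ue^u\\&\ge\nu(e^u-e^{\hat u})+(1-\nu)ue^u\\&\ge e^u-e^{\hat u}+(1-\nu)e^u+(1-\nu)(u-2)e^u.\end{aligned}$$
Now use $(u-2)e^u\ge-e$, $\ e^{\hat u}\le e^{u_j^{\rm old}}+e$ and $\theta^2(1-\nu)e^u=\omega_jb_j$. Since $2e\le e^2$, this proves (14).

**Gradient step.** We claim that
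$$\theta^2e^{u_j^{\rm new}}\le\theta^2e^{u_j}+\omega_jv_j+\frac{\omega_j}{\bar s_j}v_j^2+e^3\theta^2.\tag{15}$$
Step 6 gives $h_j(y_{k+1})=h_j+\min\{v_j,\bar s_j\}+b_j'$ and $s_j^{k+1}=\bar s_j+b_j'$. Hence
$$u_j^{\rm new}\le\max\big\{1,\ u_j+\min\{v_j/\bar s_j,1\}\big\}.$$
For inactive $j$, the right side is at most $3$, which gives (15). For active $j$, apply the inequality $e^{\min\{a,1\}}\le1+a+a^2$, valid for all real $a$, with $a=v_j/\bar s_j$.

**Summation.** We have $\sum_j\omega_jv_j=-\|G_k\|^2$. By (13), $\sum_j\omega_jv_j^2/\bar s_j\le\frac14\|G_k\|^2$. Finally,
$$\frac{\beta^2}2\|z_{k+1}-x_*\|^2=\frac{\beta^2}2\|z_k-x_*\|^2-\beta\langle G_k,z_k-x_*\rangle+\frac12\|G_k\|^2.$$
Combine this identity with (14) and (15), summed over $j$, and use $e^2+e^3\le28$. $\square$

Since $E_0\le em\theta^2+\beta^2R^2/2$, the choice of $\theta$ gives
$$E_k+\sum_{l<k}\Delta_l\le\beta^2R^2\qquad\text{for all }k\le K.\tag{16}$$
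It also gives $p\ge\log(56m(K+1))>3$. We record three consequences.

**Bounded iterates.** By (16), $\|z_k-x_*\|\le\sqrt2R$. Since $y_{k+1}=(1-\beta)y_k+\beta z_{k+1}$, each $x_k$ is a convex combination of $z_0,\dots,z_k$. Lemma A.1 then gives $r_j\le3R$. Thus Lemma A.2 applies to the active entries with $\Lambda=\mathcal O(p)$.

**Cost.** By (12), Lemma D.2 applies with $B=9R^2$, so $J=\mathcal O(p^2)$. Each pass takes $\mathcal O(p)$ rounds. At most $\mathcal O(Kp^2)$ matrices $Z$ are drawn, so $N=\mathcal O(p+\log\frac1\delta)$. This proves part 2 of Theorem 4.3.

**Bounded ratios.** For every $j$,
$$h_j(y_k)\le p\,s_j^k,\qquad u_j\le p.\tag{17}$$
The first bound follows from (16). For the second, inactive entries have $u_j\le2$. Active entries have $\theta^2u_j^2e^{u_j}\le r_j^2/4\le9R^2/4$, so either $u_j\le3/2$ or $e^{u_j}\le R^2/\theta^2$.

### E.2 The tolerances

**Lemma E.2.** *For every $w\in\mathcal W$, with absolute implied constants,*
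$$\langle w,b+b'\rangle\le\mathcal O(p^4)\,\Delta_k+\mathcal O(mp^3)\,\theta^2.$$

*Proof.* An inactive entry with $b_j>0$ has $h_j>2s_j^-\ge2\sigma_j$ and hence $r_j\le\theta$. By Lemma A.1, $w_jb_j\le w_jh_j/2\le\theta^2$. These entries contribute at most $m\theta^2$.

For an active entry, with $Y$ from Lemma D.2,
$$b_j=\frac{\bar\pi_jh_j}{r_j^2}\le\frac{g_j^\top Yg_j}{h_j}.$$
Lemmas A.2 and D.2, together with (13) and (17), give
$$\sum_{j\text{ active}}w_jb_j\le\Lambda\operatorname{tr}Y\le\Lambda J\Big(\theta^2+4000\,p\sum_j\omega_jb_j\Big),$$
where $\Lambda J=\mathcal O(p^3)$.

It remains to bound $\langle w,b'\rangle$. By (8), the first term of (11) contributes at most $\frac12\|G_k\|^2$. If $v_j>\bar s_j$, then $h_j\le p\bar s_j<pv_j$. Nonnegativity of the function $h_j$ then gives
$$D_j(x_k+2pG_k,x_k)\ge2pv_j-h_j\ge pv_j.$$
Applying (8) again yields $\sum_jw_j(v_j-\bar s_j)_+\le2p\|G_k\|^2$. $\square$

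### E.3 Completing the proofs

*Proof of Theorem 4.3.* Only part 1 remains. After replacing $w$ by $w/L_w$, we may assume $w\in\mathcal W$. The tolerances satisfy
$$s^{k+1}-\sigma=(1-\beta)(s^k-\sigma)+b+b'.$$
Unroll this recursion, and use Lemma E.2, (16) and $Km\theta^2\le\beta^2R^2$. This gives
$$\langle w,s^K-\sigma\rangle\le(1-\beta)^Kh_w(x_0)+\mathcal O(p^4)\beta^2R^2.$$
We have $(1-\beta)^K\le\beta^2\le1/4$. By Lemma A.1, $h_w(x_0)\le2\langle w,\sigma\rangle+R^2$. Therefore
$$\langle w,s^K\rangle\le2\langle w,\sigma\rangle+\mathcal O(p^4)\beta^2R^2.$$
By (17), $h_w(y_K)\le p\langle w,s^K\rangle$, which proves (7). The event of Lemma D.1 does not depend on $w$, so the bound holds for all $w$ simultaneously. $\square$

*Proof of Theorem 5.1.* For an entry absent at iteration $k$, set $\omega_j=b_j=0$ and $s_j^{k+1}:=h_j(y_{k+1})+\sigma_j$. This agrees with the reset rule.

Its term in $E_{k+1}$ is at most $e\theta^2$, which is within the allowance of $28\theta^2$ per entry. Summing (14) and (15) over the present entries therefore still proves Lemma E.1, and (16) follows. Lemma E.2 and the tolerance recursion are needed only on the support of $w$, where no entry is ever absent. $\square$

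## F Proof of Theorem 6.1

Lemma A.1 gives $r_j(x)\le\operatorname{dist}(x)$ and $h_w(x)\le2\rho(x)^2$ for all $w\in\mathcal W$. Hence
$$\frac{\operatorname{dist}(x)^2}{4\kappa_\star}\le\rho(x)^2\le m\operatorname{dist}(x)^2.\tag{18}$$

**One stage.** Consider a stage started at $x$, and let $R=\operatorname{dist}(x)$. The upper bound in (18) shows that $\theta$ satisfies the condition of Theorem 4.3. The lower bound gives
$$p\le\log\frac{224\,\kappa_\star m^2(K+1)}{\beta^2}\le C_1\log\frac{3m\kappa_\star\hat\kappa}c\tag{19}$$
for an absolute constant $C_1$.

Suppose that $\hat\kappa\ge\kappa_\star$. Then $p\le2C_1(1+\log\frac1c)\log(3m\hat\kappa)$. Since (7) holds for all $w$, Definition 3.1 gives
$$\operatorname{dist}(y_K)^2\le2\kappa_\star Cp^5\beta^2R^2\le2C(2C_1)^5c^2\Big(1+\log\frac1c\Big)^5R^2.$$
Fix $c\le1/2$ so that the right side is at most $R^2/4$.

**The guesses.** If $\hat\kappa\ge\kappa_\star$, then by (18) a full group of stages ends with
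$$\rho(x')^2\le\frac{4m\kappa_\star}{8m^2\hat\kappa^2}\,\rho(x)^2\le\frac{\rho(x)^2}{2m\hat\kappa},$$
and is accepted. Thus $\hat\kappa\le4\kappa_\star$ throughout. By (19), every stage has $p=\mathcal O(\iota)$. It runs $\mathcal O(\sqrt{\hat\kappa}\,\iota^{7/2})$ iterations, each using $\mathcal O(\iota^3)$ rounds.

**Total cost.** Each guess is rejected at most once, and a group contains $\mathcal O(\iota)$ stages. Summing a geometric series, the rejected groups use $\mathcal O(\sqrt{\kappa_\star}\,\iota^{9/2})$ iterations.

An accepted group lowers $\log\rho^2$ by at least $\log(2m\hat\kappa)$, which is at least a constant times its number of stages. After $\mathcal O(\log(3m\kappa_\star/\varepsilon))$ stages in accepted groups, we therefore have
$$\rho(x)^2\le\frac{\varepsilon^2\rho(x_0)^2}{4m\kappa_\star}.$$
By (18), $\operatorname{dist}(x)\le\varepsilon\operatorname{dist}(x_0)$. Since $\rho$ never increases at the current point, this bound continues to hold. Adding the costs of the accepted and rejected groups proves the theorem. $\square$
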